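\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FD}{\mathfrak{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\angled}[1]{\langle#1\rangle}
\newcommand{\algproblem}[3]{\begin{center}\begin{tabular}{l p{9.5cm}}
  \multicolumn{2}{l}{#1}\\
  \hline
  Input:&#2\\[0.1cm]
  Output:&#3\\
\end{tabular}\end{center}}

\title{{\sc DValue} is EXP-complete for Boolean games\\
with a constant number of additions}
\author{Claude}
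\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two players each name an $n$-bit number, and the first wins if the difference
lies in a given set $S\ni0$ of diameter $D$. We prove that there is a constant
$c$ such that, for every fixed $\delta\in(0,1)$, deciding whether the value of
this Boolean game reaches a given rational is EXP-complete even when $|S|=c$ and
$D\leq2^{\delta n}$. The reciprocal of the value is always within $D$ of
$2^n/c$, and we show that finding it to within $D^{1-\delta}$ is EXP-hard. The
proof uses a Wiener--Hopf factorisation to hide a linear program near one end of
the players' range.
\end{abstract}

\section{Preliminaries}

Our starting point is the theorem of Ianovski \cite{Ianovski2014} that
{\sc DValue}, the problem of deciding whether a two player, zero-sum Boolean game
has value at least $v$, is EXP-complete. The goal formula in that proof, like the
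circuit in \cite{Feigenbaum1995} from which it derives, spells out the rules of a
Turing machine. See also \cite[Theorem~6.1.1]{Ianovski2016}.

The proof also uses a much simpler game, in order to produce any desired rational
value. One player places an interval on a cycle, and the other tries to name a
point that it misses. We will show that a game of this kind can carry the whole
hardness result. It is enough to replace the interval by a constant number of
points, and to cut the cycle open.

Intervals of positions are intervals of integers throughout, and logarithms are
to base 2.

\begin{definition}
Let $S$ be a finite set of integers containing 0. In the \emph{difference game}
$\FD(S,N)$, Player One names $x\in[0,N)$ and Player Two simultaneously names
$y\in[0,N)$. Player One wins if $y-x\in S$, and otherwise Player Two wins.

We write $D=\max S-\min S$. The value of the game is the probability that Player
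One wins under optimal mixed play, and $\tau(S,N)$ denotes its reciprocal.
\end{definition}

For $N=2^n>D$ this is a Boolean game. Player One controls the $n$ bits
$\overline{p_i}$ of $x$, Player Two controls the $n$ bits $\overline{q_i}$ of
$y$, and in the notation of \cite{Ianovski2014} the goal is
$$\gamma_1=\bigvee_{s\in S,\ s\geq0}
\bs{Add}(\overline{p_i},\ulcorner s\urcorner,\overline{q_i})
\ \vee\bigvee_{s\in S,\ s<0}
\bs{Add}(\overline{q_i},\ulcorner -s\urcorner,\overline{p_i}).$$
Here $\bs{Add}$ says that its first two arguments sum to the third without
overflow.\footnote{This has a formula of polynomial size: a carry enters a
position just if some lower position has two ones and every position in between
has at least one.} For each constant $c$ we have the following special case of
{\sc DValue}.

\algproblem{{\sc DValue}$_c$}
{A Boolean game $\FD(S,2^n)$ with $|S|=c$, and a rational $v$.}
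{Whether Player One can guarantee a winning probability of $v$.}

If the additions were taken modulo $N=2^n$, uniform play would be optimal and the
value would be $c/N$. Forbidding overflow changes at most $cD$ of the $N^2$
payoffs. We will see that, for a suitable $c$, this is enough to make the problem
EXP-complete. In matrix terms, the hard games are zero-one Toeplitz matrices with
$c$ nonzero diagonals, all within a narrow band. We will also see that for fixed
$c$ the value has a fully polynomial approximation scheme, and that for our $c$
the polynomial dependence on the accuracy cannot be avoided.

Approximation for general circuit games is studied in \cite{Fortnow2008}.
Toeplitz games that require exponentially small probabilities appear in
\cite{Hansen2013}, and integral covers of an interval by translates of a set in
\cite{Bollobas2011}. We know of no earlier hardness result for the value of a
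Toeplitz game. The nearest results concern periodically specified problems
\cite{Orlin1985,Marathe1998}, subtraction games in many dimensions
\cite{Gurvich2020}, and recurrences with a fixed number of binary offsets
\cite{Parfenov2026}. Those reductions have several sorts of variable, extra
dimensions, or a purpose-built local rule at their disposal. Our
Lemma~\ref{lem:block} belongs to the same tradition. The main work is to pass
from there to a single sort of variable and a single constraint, with all
coefficients equal to 1.

\subsection{Covers and packings}

We write $f[x]$ for the value at $x$ of a function on $\ZZ$, and identify $f$
with the series $\sum_xf[x]\xi^x$. Products are therefore convolutions, and
$f(1)$ is the sum of the values of $f$. We put $\tilde f[x]=f[-x]$ and
$t_S=\sum_{s\in S}\xi^s$, and let $H$ be the indicator of the nonnegative
integers. The letter $C$ stands for a large constant. Neither it nor the
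constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on the word being reduced or on
the parameters $L$, $K$, $N$.

Let $f\geq0$ be supported in $[0,N)$. Call $f$ a \emph{cover} if $t_Sf\geq1$ on
$[0,N)$, and a \emph{packing} if $\tilde t_Sf\leq1$ on all of $\ZZ$. Normalising
$f$ gives a mixed strategy, for Player One in the first case and Player Two in
the second. Thus $\tau(S,N)$ is the least sum of a cover, and is at least the sum
of any packing. In particular, if $|S|=c$ then
\begin{equation}\label{eq:trivial}
N/c\leq\tau(S,N)\leq N/c+D.
\end{equation}
Indeed, the constant $1/c$ on $[0,N)$ is a packing. It becomes a cover if we add
1 at each of the at most $D$ points $y\in[0,N)$ with $y-S\not\subseteq[0,N)$.

To say more we treat the two ends of the range separately, and temporarily allow
the elements of $S$ to have weights.

\begin{definition}
Let $t\neq0$ be a Laurent polynomial with nonnegative coefficients. A
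\emph{profile} for $t$ at scale $L$ is a function $f\geq0$ that vanishes on the
negative integers and satisfies
$$\big|f[x]-1/t(1)\big|\leq C\exp\big(-x/(CL)\big)\qquad(x\geq0).$$
It is \emph{upper} if $(tf)[y]\geq1$ for all $y\geq0$, and \emph{lower} if
$(tf)[y]\leq1$ for all $y\in\ZZ$. Its \emph{excess} is
$\ex(f)=\sum_{x\geq0}\big(f[x]-1/t(1)\big)$.

We say that $t$ has \emph{end cost} $E$ at scale $L$ if, at that scale, there are
upper profiles for $t$ and $\tilde t$ whose excesses add up to $E$, and also
lower profiles for $t$ and $\tilde t$ whose excesses add up to $E$.
\end{definition}

\begin{lemma}\label{lem:splice}
Let $t$ have nonnegative integer coefficients, with $t[0]>0$ and $t(1)=c$, and
let its support have diameter between $L$ and $CL$. Suppose that $t$ has end cost
$E$ at scale $L$. For an integer $K\geq\max(c,4)$ put
$$S=\{Ks+j: s\in\ZZ,\ 0\leq j<t[s]\}.$$
Then $0\in S$, $|S|=c$ and $KL\leq D\leq(C+1)KL$, and for all $N\geq D\log^2D$,
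$$\tau(S,N)=N/c+KE+O(L).$$
The implied constant depends only on $C$ and $c$.
\end{lemma}
\begin{proof}
Only the last formula needs proof. We first turn the four profiles into profiles
for $t_S$ and $\tilde t_S$ at scale $KL$. Given a lower profile $g$ and an upper
profile $f$ for $t$, define
$$g^-[x]=\min_{|j|<c}g\big[\lfloor(x+j)/K\rfloor\big],\qquad
f^+[x]=\max_{|j|<c}f\big[\lfloor(x+j)/K\rfloor\big]$$
for $x\geq0$, and let both vanish for $x<0$. For $|j|<c$ we have
$g^-[y-Ks-j]\leq g[\lfloor y/K\rfloor-s]$. Hence
$(t_Sg^-)[y]\leq(tg)[\lfloor y/K\rfloor]\leq1$ for every $y$.

Similarly $f^+[y-Ks-j]\geq f[\lfloor y/K\rfloor-s]$, unless $0\leq y-Ks<c$. So
$(t_Sf^+)[y]\geq1$ for all $y\geq0$ with at most $c^2$ exceptions, each of size
$O(KL)$. As $0\in S$, we can repair these by adding 1 to $f^+[y]$.

Apart from the repairs, $f^+[x]$ differs from $f[\lfloor x/K\rfloor]$ only within
distance $c$ of a multiple of $K$, and by at most the corresponding jump of $f$.
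The absolute values of the jumps of a profile at scale $L$ sum to $O(L)$.
Therefore $\ex(f^+)=K\ex(f)+O(L)$, and likewise $\ex(g^-)=K\ex(g)+O(L)$. Since we
allowed both signs of $j$, the same argument applies to $\tilde t$ and
$\tilde t_S$.

Next we join the two ends. Given profiles $f_1$ for $t_S$ and $f_2$ for
$\tilde t_S$ at scale $KL$, let
$$f_*[x]=\begin{cases}
f_1[x],&0\leq x<N/2,\\
f_2[N-1-x],&N/2\leq x<N,\\
0,&\text{otherwise.}
\end{cases}$$
We have $N\geq4D$, and both profiles are close to $1/c$ around $N/2$. So there is
an $\eta=C'\exp(-N/(C'D))$, with $C'$ constant, such that $f_*[x]$ is within
$\eta$ of $f_1[x]$ for all $x<N/2+D$, and within $\eta$ of $f_2[N-1-x]$ for all
$x\geq N/2-D$. Consequently $(t_Sf_*)[y]$ is within $c\eta$ of $(t_Sf_1)[y]$ if
$y<N/2$, and within $c\eta$ of $(\tilde t_Sf_2)[N-1-y]$ otherwise. Also
$$f_*(1)=N/c+\ex(f_1)+\ex(f_2)+O(N\eta).$$

If we join the upper profiles and add $c\eta$ on $[0,N)$, we get a cover. If we
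join the lower profiles, with $t_S$ and $\tilde t_S$ exchanged, and divide by
$1+c\eta$, we get a packing. Both have sum $N/c+KE+O(L)+O(N\eta)$. Finally, write
$N=rD$. Then $D\leq2^{\sqrt r}$, so
$N\eta\leq C'r2^{\sqrt r}\exp(-r/C')=O(1)$.
\end{proof}

\subsection{Profiles from a factorisation}

When $t=P\tilde Q$ for suitable polynomials $P$ and $Q$, convolution with $t$ on
a half-line is inverted by the classical Wiener--Hopf formula (see
\cite{Boettcher2005}). We need the following consequence. Reciprocals of
polynomials are always expanded as power series.

\begin{lemma}\label{lem:factor}
Let $P,Q$ be polynomials with nonnegative coefficients and constant term 1, with
$P(1),Q(1)\leq C$. Suppose that for $R=1/P$ and for $R=1/Q$,
\begin{equation}\label{eq:decay}
\sum_{l\geq x}|R[l]|\leq C\exp\big(-x/(CL)\big)\qquad(x\geq0).
\end{equation}
Put $t=P\tilde Q$, $F=H/P$, $G=H/Q$, and
$$M[x,y]=\sum_{l\geq0}(1/P)[x-l]\,(1/Q)[y-l].$$
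Let $\sigma$ be supported in $[0,CL)$, with $\|\sigma\|_\infty\leq C^{-2}$ and
$F+M\sigma\geq0$. Then $f=(F+M\sigma)/Q(1)$ is a profile for $t$ at scale $L$,
with a constant depending only on $C$, and
$$t(1)\ex(f)=P'(1)/P(1)+\angled{G,\sigma}.$$
The profile is upper if $\sigma\geq0$ and lower if $\sigma\leq0$.
\end{lemma}
\begin{proof}
Let $\psi[l]=\sum_y(1/Q)[y-l]\,\sigma[y]$ for $l\geq0$, and $\psi[l]=0$ for
$l<0$. Then $\psi$ is supported in $[0,CL)$, and
$$\|\psi\|_\infty\leq1/Q(1),\qquad \psi(1)=\angled{G,\sigma},\qquad
f=\frac{H+\psi}{Q(1)\,P}.$$
The decay required of a profile follows from \eqref{eq:decay}. The formula for
the excess follows from $\sum_x(\psi/P)[x]=\psi(1)/P(1)$ and
$$\sum_{x\geq0}\big(F[x]-1/P(1)\big)=-\sum_ll\,(1/P)[l]=P'(1)/P(1)^2.$$

Now $tf=\tilde Q(H+\psi)/Q(1)$. At $y\geq0$ this equals $1+\sigma[y]/Q(1)$. At
$y<0$ the constant term of $Q$ contributes nothing, so the value is at most
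$(1-1/Q(1))(1+\|\psi\|_\infty)\leq1$.
\end{proof}

Exchanging $P$ and $Q$ replaces $t$ by $\tilde t$, exchanges $F$ and $G$, and
transposes $M$. Note also that neither $M$ nor $M^T$ increases $\|\cdot\|_\infty$
by a factor of more than $C^2$.

We will want $F$ and $G$ to come close to zero at places of our choosing. The
next lemma lets us prescribe any sufficiently small initial values.

\begin{lemma}\label{lem:shape}
For each $h\geq2$ there are $\rho_0>0$, $r>1$ and $C$ with the following
property. For any rationals $g_1,\dots,g_{h-1}$ of absolute value at most
$\rho_0$ there is a polynomial $U(z)$ of degree $2h-2$, with positive rational
coefficients, such that:
\begin{enumerate}
\item $U(0)=1$, $U(1)\leq C$ and $\sum_n|(1/U)[n]|\,r^n\leq C$;
\item the coefficients of $1/((1-z)U)$ are $1,g_1,\dots,g_{h-1}$, followed by
numbers no less than $1/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
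Define $p(z)=\sum_{n=1}^{2h-1}p_nz^n$ by requiring that
$$1-p(z)\equiv\big(1+g_1z+\dots+g_{h-1}z^{h-1}\big)^{-1}\pmod{z^h},$$
that $p_h=\dots=p_{2h-1}$, and that $p(1)=1$. Let $U=(1-p)/(1-z)$. Then
$1/((1-z)U)=1/(1-p)$ begins as required. The coefficients of $U$ are rational and
depend continuously on the $g_n$.

Suppose first that all $g_n$ are zero. Then $p=(z^h+\dots+z^{2h-1})/h$, and
$U[n]=\sum_{j>n}p_j$ is positive for $0\leq n\leq2h-2$. If $|z|\leq1$ and
$p(z)=1$ then $z^h=z^{h+1}=1$, so $z=1$. As $U(1)>0$, it follows that $U$ has no
zero in some disc $|z|\leq r$ with $r>1$. The coefficients of
$1/(1-p)=\sum_jp^j$ are positive from position $h$ on, because the intervals
$[jh,j(2h-1)]$ cover $[h,\infty)$. They tend to $1/U(1)$, so they have a positive
lower bound there.

Inversion is continuous in the Banach algebra of power series with norm
$\sum_n|f[n]|r^n$, and this norm bounds every partial sum of the coefficients.
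Hence the bounds just found persist, with slightly worse constants, for all
sufficiently small $g_n$.
\end{proof}

\subsection{Programs with a fixed number of shifts}

Fix an EXP-hard language $\LL$ that can be decided in time $2^{O(|w|)}$ but not
in time $O(2^{|w|})$. The disjoint union of a padded EXP-complete language and a
language from the time hierarchy theorem will do. We encode $\LL$ in linear
programs of the following kind.

\begin{definition}
A \emph{shape} consists of integers $m,k\geq1$ and a finite list of triples
$(a,b,\omega)$, where $1\leq a\leq m$, $1\leq b\leq k$ and $\omega$ is a positive
rational. A \emph{block program} of this shape and of side $L$ assigns to each
triple a shift $s\in[-L,L]$.

Let $A_{ab}$ be the sum of $\omega\xi^s$ over the triples beginning with $a,b$.
Let $A$ be the matrix with entry $A_{ab}[j-i]$ in row $(b,j)$ and column $(a,i)$,
for $i,j\in[0,L)$. Then $\opt(A)$ is the least sum of a vector $u\geq0$ with
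$Au\geq1$.
\end{definition}

Lemma~\ref{lem:splice} has an error term, so we need a gap of $1/L^{O(1)}$
between positive and negative instances. Writing the clauses of a computation as
linear inequalities does not obviously provide one, since an error can double at
each step. We use instead a theorem of Goldwasser, Kalai and Rothblum. A
different use of delegation protocols to obtain hard linear programs is in
\cite{Kalai2016}.

\begin{lemma}[\cite{Goldwasser2015}]\label{lem:gkr}
Every language in P has a public-coin interactive proof whose verifier runs in
logarithmic space and polynomial time.
\end{lemma}

That is, there is a Turing machine within these bounds some of whose steps toss a
fair coin, and some of whose steps receive a bit from a prover who sees the whole
past. The best acceptance probability is at least $2/3$ on words in the language
and at most $1/3$ on the others.

\begin{lemma}\label{lem:block}
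There is a fixed shape, with $m\geq2$, such that from a word $w$ we can compute
in polynomial time a feasible block program $A$ of that shape and of side
$L=2^{O(|w|)}$, satisfying
\begin{align*}
\opt(A)&=mL/2&&\text{if }w\in\LL,\\
\opt(A)&\geq mL/2+\Omega(L^{-2})&&\text{if }w\notin\LL.
\end{align*}
The side can be made to exceed any given constant. Both the program and its dual
have optimal solutions with entries $O(1)$.
\end{lemma}
\begin{proof}
As in \cite{Gottesman2013}, the word is carried by a single integer. Let $\nu$
have binary expansion $1w$. The language $\{1^\nu:w\notin\LL\}$ is in P, so it
has a verifier as in Lemma~\ref{lem:gkr}. We simulate the verifier by a counter
machine in the usual way \cite{Fischer1968}, storing the position of the input
head and the two halves of the work tape as integers.

This gives a fixed program with $\ell$ counters. Its instructions are increments,
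decrements, zero tests, prover choices, coin tosses, accept and reject. It starts
at instruction $q_0$ with $\nu$ in counter 0 and zero in the others. For some
$B=2^{O(|w|)}$, which we are free to enlarge, every run halts in fewer than $B$
steps and keeps all counters in $[0,B)$. Put $L=B^\ell$, and regard the counters
as the base $B$ digits of a number $i\in[0,L)$.

Introduce an unknown function $Z_e$ for each counter $0\leq e<\ell$, and an
unknown function $V_q$ for each instruction $q$. These take real values between 0
and 1, and vanish outside $[0,L)$. For every $i\in[0,L)$ we require
\begin{align*}
Z_e[i]&=Z_e[i-B^{e+1}]+\ind_{i<B^e},\\
V_{q_0}[i]&\leq1-\tfrac23\big(\ind_{i<\nu+1}-\ind_{i<\nu}\big).
\end{align*}
For an instruction $q$ with successor $q'$, or successors $q'$ and $q''$, we
require according to its type:
\begin{center}
\begin{tabular}{l l}
add $\pm1$ to counter $e$:&$V_q[i]\geq V_{q'}[i\pm B^e]$;\\[2pt]
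test counter $e$ ($q'$ if zero):&$V_q[i]\geq V_{q'}[i]+Z_e[i]-1$ and\\
&$V_q[i]\geq V_{q''}[i]-Z_e[i]$;\\[2pt]
choice:&$V_q[i]\geq V_{q'}[i]$ and $V_q[i]\geq V_{q''}[i]$;\\[2pt]
coin:&$V_q[i]\geq(V_{q'}[i]+V_{q''}[i])/2$;\\[2pt]
accept:&$V_q[i]\geq1$.
\end{tabular}
\end{center}

If $w\in\LL$, the system has a solution. Let $Z_e[i]$ indicate that digit $e$ of
$i$ is zero, and let $V_q[i]$ be the best probability of eventually accepting
from $(q,i)$. For this purpose increments and decrements add $\pm B^e$ to $i$,
and leaving $[0,L)$ counts as rejection. These conventions do not affect runs
from $(q_0,\nu)$, so $V_{q_0}[\nu]\leq1/3$.

Suppose that $w\notin\LL$ and that every constraint holds to within $\epsilon$.
Then each $Z_e$ is within $L\epsilon$ of the indicator just described. By
induction on $T$, the number $V_q[i]$ is at least the best probability of
accepting from $(q,i)$ within $T$ steps, minus $(T+1)(L+1)\epsilon$. At
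$(q_0,\nu)$ this gives $1/3+\epsilon\geq2/3-L(L+1)\epsilon$. Hence
$\epsilon\geq1/(9L^2)$.

It remains to put the system into covering form. Let $\chi$ be the indicator of
$[0,L)$. For $i\in[0,L)$ and $0\leq r\leq L$ we have $1=\chi[i]$ and
$\ind_{i<r}=\chi[i+L-r]$. After splitting equations in two, each constraint thus
says that a fixed rational combination of terms $X[i-s]$ is nonnegative, where
$X$ is an unknown or $\chi$, and $|s|\leq L$. Only the shifts depend on $w$.

For each unknown $X$ put $\bar X=\chi-X$, and remove the negative coefficients by
means of
$$-X[i-s]=\bar X[i-s]-\chi[i-s],\qquad-\chi[i-s]=\chi[i-s']-1,$$
where $s'=s-L$ if $s\geq0$ and $s'=s+L$ otherwise. Move the constants to the
right, add the equation $\chi[i]=1$, replace $\chi$ by $Z_0+\bar Z_0$, and divide
by the right-hand side, which is now positive. Finally, treat all the $X$ and
$\bar X$ as independent nonnegative unknowns, $m$ in number, and add the
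constraints $X[i]+\bar X[i]\geq1$.

The result is a block program of fixed shape with no zero row. The added
constraints give $\opt(A)\geq mL/2$, and the solution above gives equality if
$w\in\LL$. In a solution with sum $mL/2+\epsilon$, each $X[i]+\bar X[i]$ lies
between 1 and $1+\epsilon$. Dividing each pair by its sum changes each entry by
at most $\epsilon$, and so satisfies the original system to within $O(\epsilon)$.
If $w\notin\LL$, this forces $\epsilon=\Omega(L^{-2})$.

The nonzero entries of $A$ are at least some fixed $\omega_0>0$. So the primal
variables can be capped at $1/\omega_0$. As no row is zero, every feasible dual
solution obeys the same bound.
\end{proof}

\section{Main result}

\begin{theorem}\label{thm:main}
There is an integer $c$ with the following property. For every $\delta\in(0,1)$
and every language in EXP there is a polynomial time map from words $w$ to pairs
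$(S,\mu)$, where $S\ni0$ is a set of $c$ integers in binary and $\mu$ is a
positive rational, such that for every $N\geq D\log^2D$,
\begin{align*}
\tau(S,N)&\leq N/c+\mu&&\text{if $w$ is in the language,}\\
\tau(S,N)&\geq N/c+\mu+D^{1-\delta}&&\text{if it is not.}
\end{align*}
The diameter $D$ can be made to exceed any given constant. For the language $\LL$
we have $D=2^{O(|w|)}$, where the constant may depend on $\delta$.
\end{theorem}
\begin{proof}
It suffices to treat $\LL$. Let $A$ be the block program that
Lemma~\ref{lem:block} assigns to $w$. We will build $P$ and $Q$ so that the end
cost of $P\tilde Q$ reveals $\opt(A)$.

The plan comes from Lemma~\ref{lem:factor}, which suggests that the problem at
the left end is to minimise $\angled{G,\sigma}$ subject to $\sigma\geq0$ and
$F+M\sigma\geq0$. We make $F$ slightly negative on a set $J$, make $G$ very small
on a set $I$, and plant a multiple of $A$ in the $J\times I$ block of $M$. The
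negative values of $F$ also affect the right end, where they act as costs. A
further set $I_0$ will give the problem at that end a known answer.

\medskip\noindent\emph{The construction.}
Put $z=\xi^L$, and call $[nL,(n+1)L)$ \emph{level} $n$. Let $\Delta=10(m+1)k$ and
$h=13\Delta$. For $0\leq a\leq m$ and $1\leq b\leq k$ let
$$\alpha_a=3\Delta+10a,\qquad\beta_b=12\Delta+10(m+1)(b-1),\qquad
d_{ab}=\beta_b-\alpha_a.$$
Then $\alpha_a<4\Delta$, $\beta_b<h$ and $8\Delta<d_{ab}<10\Delta$. The numbers
$d_{ab}$ for different pairs $(a,b)$ differ by at least 10.

Let $I_0$ be level $\alpha_0$, let $I$ be the union of the levels
$\alpha_1,\dots,\alpha_m$, and let $J$ be the union of the levels
$\beta_1,\dots,\beta_k$. We identify column $(a,i)$ of $A$ with
$\alpha_aL+i\in I$, and row $(b,j)$ with $\beta_bL+j\in J$. We also put
$A_{0b}=0$.

Let $\rho$ be a small positive rational and let $\theta=1-\rho$. The choice of
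$\rho$ will depend only on the shape. Until we fix it, all constants are
independent of $\rho$. Define
$$W=\rho^2\theta^{-2}(1+\theta z)(1+\theta z^{-1})
\sum_{a,b}z^{d_{ab}-2}A_{ab}.$$
This is a polynomial in $\xi$ with nonnegative coefficients, and its exponents
lie strictly between $7\Delta L$ and $10\Delta L$. The number $W(1)=O(\rho^2)$
does not depend on $w$.

Next define two sequences by $G_0=\Phi_0=1$ and, for $0<n<h$,
$$G_n=\begin{cases}\rho^4,&n=\alpha_a,\\ \rho,&\text{otherwise,}\end{cases}
\qquad
\Phi_n=\begin{cases}\rho W(1)-\rho^4,&n=\beta_b,\\
\rho+\zeta_{ab},&n=d_{ab},\\ \rho,&\text{otherwise.}\end{cases}$$
The corrections $\zeta_{ab}$ are there to cancel unwanted terms in $M$. To
specify them, put
$$\kappa_{ab}=\sum_{n=\alpha_0}^{\alpha_a}(G_n-G_{n-1})
(\Phi_{d_{ab}+n}-\Phi_{d_{ab}+n-1}).$$
All indices of $\Phi$ in this sum lie in $[11\Delta,h)$, so it involves none of
the corrections. We may therefore define them by
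\begin{equation}\label{eq:zeta}
(1+\theta)\zeta_{ab}+\kappa_{ab}=
\begin{cases}-\rho^2,&a=0,\\0,&a\geq1.\end{cases}
\end{equation}
Both $\kappa_{ab}$ and $\zeta_{ab}$ are $O(\rho^2)$.

For small $\rho$, Lemma~\ref{lem:shape} applies to both sequences. It gives
polynomials $U_G$ and $U_\Phi$ that do not depend on $w$. Set
$$P=U_\Phi(z)(1+W),\qquad Q=U_G(z),\qquad t=P\tilde Q.$$
The polynomials $P$ and $Q$ satisfy the hypotheses of Lemma~\ref{lem:factor} with
a constant $C\geq h$ independent of $\rho$. For \eqref{eq:decay}, combine the
first part of Lemma~\ref{lem:shape} with $1/(1+W)=\sum_j(-W)^j$, noting that
$W(1)\leq1/2$ and $\deg W<hL$. Let $F$, $G$ and $M$ be as in
Lemma~\ref{lem:factor}.

\medskip\noindent\emph{The values of $F$ and $G$.}
The function $G=H/U_G(z)$ is constant on each level. It equals $G_n$ on level
$n<h$, and is at least $1/C$ on later levels. So on the nonnegative integers,
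\begin{equation}\label{eq:G}
G=\rho^4\text{ on }I\cup I_0,\qquad G\geq\rho\text{ elsewhere.}
\end{equation}

The series $1/U_\Phi(z)$ has coefficient $\Phi_n-\Phi_{n-1}$ at $z^n$ for
$0<n<h$. Hence it equals $1-\theta z$ up to terms of degree more than $8\Delta$
in $z$. The exponents of $W$ exceed $7\Delta L$, and so
\begin{equation}\label{eq:invP}
1/P\equiv1/U_\Phi(z)-(1-\theta z)W\pmod{\xi^{hL}}.
\end{equation}
All exponents of $(1-\theta z)W$ are below $11\Delta L$. Summing the coefficients
in \eqref{eq:invP} up to a point of level $\beta_b$, we find that $F$ equals
$\Phi_{\beta_b}-\rho W(1)$ there. Moreover $F$ differs from $H/U_\Phi(z)$ by
$O(\rho^2)$ everywhere, since the latter is bounded and
$\|1/(1+W)-1\|_1\leq2W(1)$. So for small $\rho$, on the nonnegative integers,
\begin{equation}\label{eq:F}
F=-\rho^4\text{ on }J,\qquad F\geq\rho/2\text{ elsewhere.}
\end{equation}

\medskip\noindent\emph{The values of $M$.}
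Take $x=\beta_bL+j$ and $y=\alpha_aL+i$ with $i,j\in[0,L)$, and write $d=d_{ab}$.
Inserting the coefficients of $1/Q$ into the definition of $M$ gives
\begin{align*}
M[x,y]={}&(1/P)[x-y]-\theta\,(1/P)[x-y+L]\\
&+\sum_{n=\alpha_0}^{\alpha_a}(G_n-G_{n-1})\,(1/P)[x-y+nL].
\end{align*}
Every argument here is at most $x<hL$. We may thus substitute \eqref{eq:invP} and
take its two terms in turn.

The term $1/U_\Phi(z)$ is supported on multiples of $L$, so it contributes
nothing unless $i=j$. In that case, as $\Phi_{d-1}=\Phi_{d+1}=\rho$, it
contributes $(1+\theta)\zeta_{ab}+\kappa_{ab}$.

The term $-(1-\theta z)W$ contributes nothing to the sum over $n$, whose
arguments exceed $11\Delta L$. Its contribution to the first line is the
coefficient of $\xi^{x-y}$ in
$$-(1-\theta z^{-1})(1-\theta z)W=
\rho^2\big(1-(\theta^2+\theta^{-2})z^{-2}+z^{-4}\big)
\sum_{a',b'}z^{d_{a'b'}}A_{a'b'}.$$
Now $x-y$ lies strictly between $(d-1)L$ and $(d+1)L$. The pair $(a',b')$
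produces exponents between $(d_{a'b'}-5)L$ and $(d_{a'b'}+1)L$, so only $(a,b)$
matters. For that pair, the terms with $z^{-2}$ and $z^{-4}$ have exponents at
most $(d-1)L$. What remains is $\rho^2A_{ab}[j-i]$. Together with
\eqref{eq:zeta}, this gives
\begin{equation}\label{eq:M}
M[\beta_bL+j,\ \alpha_aL+i]=
\begin{cases}\rho^2A_{ab}[j-i],&a\geq1,\\-\rho^2\,\ind_{i=j},&a=0.\end{cases}
\end{equation}

\medskip\noindent\emph{The four profiles.}
Let $u$ and $\lambda$ be optimal solutions of the block program and its dual,
with entries $O(1)$. Thus $u,\lambda\geq0$, $Au\geq1$, $A^T\lambda\leq1$, and
both vectors have sum $\opt(A)$.

We apply Lemma~\ref{lem:factor} four times, twice with $P$ and $Q$ exchanged.
Each time $\sigma$ is supported in $[0,hL)$ and $\|\sigma\|_\infty=O(\rho^2)$.
Let $\rho$ be small enough that $\|\sigma\|_\infty\leq C^{-2}\rho/2$. Then
$M\sigma$ and $M^T\sigma$ are bounded by $\rho/2$. By \eqref{eq:F} and
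\eqref{eq:G}, we need only check $F+M\sigma\geq0$ on $J$, or $G+M^T\sigma\geq0$
on $I\cup I_0$, and for that we use \eqref{eq:M}. In each case $\sigma$ is zero
outside the set named.
\begin{enumerate}
\item Let $\sigma=\rho^2u$ on $I$. On $J$ we have
$F+M\sigma=\rho^4(Au-1)\geq0$. This gives an upper profile for $t$, with
$\angled{G,\sigma}=\rho^6\opt(A)$.
\item Let $\sigma=\rho^2$ on level $\beta_1$. Then $G+M^T\sigma$ is zero on $I_0$
and positive on $I$. This gives an upper profile for $\tilde t$, with
$\angled{F,\sigma}=-\rho^6L$.
\item Let $\sigma=-\rho^2\lambda$ on $J$. Then $G+M^T\sigma$ is positive on
$I_0$, and equals $\rho^4(1-A^T\lambda)\geq0$ on $I$. This gives a lower profile
for $\tilde t$, with $\angled{F,\sigma}=\rho^6\opt(A)$.
\item Let $\sigma=-\rho^2$ on $I_0$. Then $F+M\sigma$ is zero on $J$. This gives
a lower profile for $t$, with $\angled{G,\sigma}=-\rho^6L$.
\end{enumerate}
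The upper pair and the lower pair have the same total excess.

\medskip\noindent\emph{The game.}
Fix $\rho$ small enough for all of the above. From here on, constants may depend
on it. Multiplying out without collecting terms, $t$ is a sum of a fixed number
of monomials with fixed positive rational coefficients. Only the exponents depend
on $w$. Let $\Lambda$ be a common denominator of these coefficients, and put
$c=\Lambda t(1)$. This integer depends on neither $w$ nor $\delta$.

Dividing the four profiles by $\Lambda$, we see that $\Lambda t$ has end cost
$$E=\frac1c\left(\frac{P'(1)}{P(1)}+\frac{Q'(1)}{Q(1)}
+\rho^6\big(\opt(A)-L\big)\right)$$
at scale $L$. Its constant coefficient is positive, and its support has diameter
between $L$ and $5hL$. Let $E_0$ be the same expression with $mL/2$ in place of
$\opt(A)$. It is positive, and can be computed in polynomial time. By
Lemma~\ref{lem:block}, $E=E_0$ if $w\in\LL$, and $E\geq E_0+\Omega(L^{-2})$
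otherwise.

Apply Lemma~\ref{lem:splice} to $\Lambda t$ with $K=L^e$, where
$e=\lceil4/\delta\rceil$. We obtain, in polynomial time, a set $S\ni0$ of size
$c$ with $D=\Theta(L^{e+1})$, such that
$$|\tau(S,N)-N/c-KE|\leq C_1L\qquad(N\geq D\log^2D)$$
for a fixed integer $C_1$. Put $\mu=KE_0+C_1L$. If $w\in\LL$ then
$\tau(S,N)\leq N/c+\mu$. If $w\notin\LL$ then
$$\tau(S,N)\geq N/c+\mu+\Omega(L^{e-2})-2C_1L.$$
Both $L$ and $D^{1-\delta}$ are $O(L^{e-3})$. So the theorem follows once $L$
exceeds a suitable constant, which Lemma~\ref{lem:block} allows.
\end{proof}

Our packings satisfy their constraints at every integer. Hence the theorem
remains true if Player One may name any integer at all. In that game $\tau(S,N)$
is the fractional covering number of $[0,N)$ by translates of $S$.

\begin{corollary}
Let $c$ be as in Theorem~\ref{thm:main}, and fix $\delta\in(0,1)$. Then
{\sc DValue}$_c$ is EXP-complete, even on games with $D\leq2^{\delta n}$. On the
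same games it is EXP-hard to compute $\tau(S,2^n)$ with additive error
$D^{1-\delta}$.
\end{corollary}
\begin{proof}
The value is given by a linear program of exponential size, so the problem is in
EXP. For hardness, apply the theorem with $D\geq16$ and take
$n=\lceil(2/\delta)\log D\rceil$. Then $N=2^n\geq D^2\geq D\log^2D$, and the word
is in the language just if the value is at least $1/(N/c+\mu)$. For the last
claim, apply the theorem with $\delta/2$ instead, and with $D$ so large that
$D^{1-\delta/2}>2D^{1-\delta}$.
\end{proof}

Since $\mathrm{P}\neq\mathrm{EXP}$, no polynomial time algorithm improves the
exponent of $D$ in the trivial estimate \eqref{eq:trivial}. We finish by
determining the cost of relative accuracy, up to a polynomial.

\begin{proposition}\label{prop:fptas}
Let $S$ and $N$ be given in binary, let $0<\varepsilon\leq1$ be a given rational,
and consider the task of finding the value of $\FD(S,N)$ to within a factor of
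$1+\varepsilon$.
\begin{enumerate}
\item For each fixed $|S|$, this can be done in time polynomial in
$1/\varepsilon$ and the input length.
\item For $|S|$ equal to the constant of Theorem~\ref{thm:main}, there is an
$\alpha>0$ such that no deterministic algorithm does it in time
$\varepsilon^{-\alpha}$ times a polynomial in the input length.
\end{enumerate}
\end{proposition}
\begin{proof}
The first part uses the shifting technique of \cite{Hochbaum1985}. Let
$S=\{s_1,\dots,s_c\}$, let $\pi:\ZZ^c\to\ZZ$ be the linear map sending the unit
vector $e_i$ to $s_i$, and let $r=\lceil2c/\varepsilon\rceil$. For each
$o\in\ZZ$ we form a small linear program. It has a variable $f_o[u]\geq0$ for
each $u\in[-1,r)^c$ with $o+\pi(u)\in[0,N)$, and all other $f_o[u]$ are zero. It
has a constraint $\sum_if_o[v-e_i]\geq1$ for each $v\in[0,r)^c$ with
$o+\pi(v)\in[0,N)$. Let $\tau_o$ be the least sum of a solution. We claim that
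$$r^c\,\tau(S,N)\leq\sum_o\tau_o\leq(r+1)^c\,\tau(S,N).$$

A cover $f$ gives solutions $f_o[u]=f[o+\pi(u)]$, which together use each value
of $f$ exactly $(r+1)^c$ times. This proves the second inequality. Conversely,
given optimal solutions $f_o$, put $f[x]=r^{-c}\sum_uf_{x-\pi(u)}[u]$. This is
supported in $[0,N)$ and has sum $r^{-c}\sum_o\tau_o$. It is a cover, because for
$y\in[0,N)$,
$$\sum_if[y-s_i]\geq r^{-c}\sum_{v\in[0,r)^c}\sum_if_{y-\pi(v)}[v-e_i]\geq1.$$

As $o$ increases, the small program changes only at the points $-\pi(u)$ and
$N-\pi(u)$, of which there are at most $2(r+1)^c$. It is empty before the first
of these points and from the last one on. So $\sum_o\tau_o$ can be computed by
solving polynomially many programs of polynomial size. Since
$(1+1/r)^c\leq1+\varepsilon$, the first part follows.

For the second part, apply Theorem~\ref{thm:main} to $\LL$ with $\delta=1/2$,
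$D\geq16$ and $N=D^2$. By \eqref{eq:trivial} we have $\tau(S,N)\leq2N$, and the
two cases of the theorem are at least 1 apart. So $\varepsilon=1/(10N)$ is enough
to tell them apart. As $1/\varepsilon=2^{O(|w|)}$, an algorithm with small enough
$\alpha$ would decide $\LL$ in time $O(2^{|w|})$, contrary to the choice of
$\LL$.
\end{proof}

\section{Future directions}

Our constant $c$ is very large, and we have not tried to estimate it. For $|S|=2$
the covering problem splits into paths of at most two lengths and is easy. We do
not know the complexity of {\sc DValue}$_3$.

The construction needs two different factors $P$ and $Q$, so it says nothing
about sets with $S=-S$, where the winner depends only on $|x-y|$. It would also
be good to know whether the exponent of $1/\varepsilon$ in
Proposition~\ref{prop:fptas} has to grow with $|S|$.

\end{document}
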